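\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\I{\mathbb{I}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\V{\mathcal{V}}
\def\Cc{\mathcal{C}}
\def\J{\mathcal{J}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Greed is Optimal: The Resolution Limit for Pulses of Unknown Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the resolution limit for a train of pulses, each with its own unknown nonnegative profile, observed up to the cut-off frequency $f$. Let $\Delta$ be the separation of the pulses, $w$ their width, and $D$ a bound on their complex amplitudes. For every integer $k\ge2$, a two-phase greedy algorithm recovers all amplitudes to within $D(Cw/\Delta)^k$ once $\Delta$ exceeds $k/(2f)$ by any fixed percentage. No method does better than $D(cw/\Delta)^k$ while $\Delta$ stays a fixed percentage below $(k+1)/(2f)$. The classical limit $1/f$ for exact impulses is therefore the first step of an infinite staircase. For fixed $w/\Delta<1/4$ and large $f\Delta$ we find the exact exponent: the best possible error is $D\tan(\pi w/2\Delta)^{(2+o(1))f\Delta}$.

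In particular, pulses of width $1/f$ and dynamic range $D$ can be resolved exactly when their separation exceeds $(1+o(1))\log D/(2f\log\log D)$. The logarithmic factor in the greedy method of Eftekhari and Wakin is known to be avoidable for exact impulses. For such pulses, at polynomial dynamic range, every algorithm needs it up to a doubly logarithmic saving.
\end{abstract}

\noindent\textbf{\textit{AMS Subject Classifications---}} 94A12, 42A15, 41A25

\section{Introduction}\label{sec:intro}

The theory of super-resolution usually models a source as a Dirac impulse. A star, a spectral line or a radar echo has some width, however, and its shape is rarely known. This matters most when a faint source lies among bright ones, because a small error in the model of a bright source can exceed the faint source altogether.

We consider signals on the circle $\I=[0,1)$ of the form
\[
x=\sum_j\alpha_j\,\varphi_j(\cdot-\tau_j).
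\]
The amplitudes $\alpha_j$ are complex, and the positions $\tau_j$ are at least $\Delta$ apart. Each profile $\varphi_j$ is a probability measure of width $w$, and the profiles are unknown and unrelated to each other. From noisy Fourier coefficients of $x$ at the frequencies $|l|\le f$, we wish to recover the amplitudes and positions. How large must $\Delta$ be?

Eftekhari and Wakin \cite{EW} treated the case $w=0$ by filtering with a prolate kernel, picking peaks greedily, and refining them with Newton's method. Their guarantee needs $\Delta$ of order $\log f/f$. They asked whether this separation is optimal, and they proposed replacing the impulse by a general template. For $w=0$ the logarithm is not needed: the limit is $1/f$ \cite{Moitra}, and a greedy method succeeds at $C/f$ for any dynamic range \cite{Han}. We show that the answer changes as soon as $w>0$, and we find it with sharp constants.

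\subsection{Our Approach}

A pulse of unknown shape cannot be subtracted from the data, but it can be \emph{notched}. A filter with a zero of order $k$ at the pulse attenuates it by about $(w/\Delta)^k$, whatever its shape. A trigonometric polynomial of degree $f$ has $2f$ zeros, or $2f\Delta$ zeros per pulse. An observer who knew the positions could thus hope for the exponent $k=\lfloor2f\Delta\rfloor$.

The difficulty is that the positions are unknown. This normally costs a factor of two, because the difference of two candidate signals has twice as many pulses as either. We avoid that cost by working greedily. A bright pulse with a nonnegative profile cannot cancel itself, so two zeros per pulse suffice to locate it once the brighter pulses are notched. Phase I repeatedly finds the highest peak of a filtered spectrum and places a notch there. Phase II then reads off amplitudes and positions with Hermite interpolation kernels.

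As an example, let $\Delta=2.6/f$, so that $k=5$. Halving the width of the pulses then multiplies the dynamic range that can be handled by $2^5$, and for small $w$ no method gains more. Treating the width as noise gains only $2^2$.

\subsection{Organization}

Section \ref{sec:setup} states the problem. Sections \ref{sec:I} and \ref{sec:II} present the two phases, whose guarantees are Proposition \ref{prop:I} and Theorem \ref{thm:II}. Section \ref{sec:limit} contains the matching lower bound, the resulting resolution limits, and the exact exponent for wide pulses. Earlier work is discussed in Section \ref{sec:prior}. Proofs are in Section \ref{sec:theory} and use three lemmas from Appendix \ref{sec:toolbox}.

\subsection{Contributions}

Theorems \ref{thm:II} and \ref{thm:lower} show that the best possible error has order $D(w/\Delta)^k$ whenever $k<2f\Delta<k+1$ and $k\ge2$. The constants do not depend on the number of pulses or on their dynamic range. The lower bound holds even without noise and with positive amplitudes. Theorem \ref{thm:wide} identifies the exact base of the exponential when $f\Delta$ is large. Corollary \ref{cor:limits} turns these bounds into the following critical separations at dynamic range $D$.

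\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Profiles & Critical separation, up to $1+o(1)$\\
\hline
exact impulses \cite{Moitra} & $1/f$\\
width $f^{-1-b}$, with $D=f^r$ and $r/b\notin\mathbb Z$ & $\max(2,\lceil r/b\rceil)/(2f)$\\
width $1/f$ & $\log D/(2f\log\log D)$\\
Gaussian tails at scale $1/f$ & $\log D/(f\log\log D)$\\
\hline
\end{tabular}
\end{center}

For comparison, peak picking with any fixed kernel needs about $\log D/(2\pi f)$, even for exact impulses (Remark \ref{rem:fixed}). None of our arguments uses the properties of prolate functions conjectured in \cite{EW}.

\section{Problem Setup}\label{sec:setup}

A \emph{pulse train} is a finite sum $x=\sum_j\alpha_j\varphi_j(\cdot-\tau_j)$ with $0<|\alpha_j|\le D$, whose positions are at wraparound distance at least $\Delta$ from each other. Each $\varphi_j$ is a probability measure on $\R$ with mean zero, wrapped around the circle. Thus
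\[
\int p\,dx=\sum_j\alpha_j\int p(\tau_j+s)\,\varphi_j(ds)
\]
for every continuous $1$-periodic $p$. The train has \emph{width} at most $w$ if every $\varphi_j$ is supported in $[-w,w]$. It has \emph{$k$-width} at most $w$ if $\int|s|^k\varphi_j(ds)\le w^k$ for every $j$. The second condition is weaker and allows tails.

We observe
\[
\widehat y[l]=\int e^{-2\pi\ii lt}\,d(x+n)(t),\qquad |l|\le f.
\]
The noise $n$ is a complex measure with $|n|(J)\le\eta$ for every arc $J$ of length $\Delta$. This includes any function with $\|n\|_{L_\infty}\le\eta/\Delta$ or $\|n\|_{L_2}\le\eta/\sqrt\Delta$. The parameters $\Delta,w,D,\eta$ are known.

\begin{defn}\label{def:acc}\textbf{[Accuracy]}
A list of pairs $(\widehat\tau,\widehat\alpha)$ \emph{resolves $x$ to accuracy $E$} if each of its entries can be matched to a different pulse so that matched pairs satisfy
\[
|\widehat\alpha-\alpha_j|\le E,\qquad |\widehat\tau-\tau_j|\le\Delta\cdot\min\{1/10,\;E/|\alpha_j|\},
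\]
and every unmatched pulse has $|\alpha_j|\le E$.
\end{defn}

So there are no false detections, and every pulse above the level $E$ is found.

\subsection{Notation}

Distances on $\I$ are wraparound distances, and $\omega=w/\Delta$. We write $\T_d$ for the trigonometric polynomials with frequencies in $[-d,d]$. For $p\in\T_f$, the number
\[
Y(p)=\int p\,d(x+n)
\]
is a linear combination of the data. Except in Section \ref{sec:pwide} and Lemma \ref{lem:eraser}, the letters $C,C_1,C_2$ denote constants that depend only on a margin $\eps\in(0,1/2]$, and $C$ may change from line to line.

In Sections \ref{sec:I} and \ref{sec:II} we assume that $k\ge2$ is an integer, that $x$ has $k$-width at most $w$, and that
\begin{equation}\label{eq:standing}
\Delta\le\eps/100,\qquad 2f\Delta\ge(1+\eps)k,\qquad \nu:=\eta+D\omega^k>0.
\end{equation}
We set
\[
d=\Big\lfloor\frac{1+\eps}{2\Delta}\Big\rfloor,\qquad d_1=\Big\lfloor\frac{\eps}{16\Delta}\Big\rfloor,\qquad d_0=d-2d_1,
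\]
so that $kd\le f$. The space $\T_d$ carries the norm $\|p\|^2=(2d+1)\int_\I|p|^2$, for which $\|p\|_{L_\infty}\le\|p\|$. A subset of $\I$ is \emph{well spaced} if its points are at least $(1-\eps/10)\Delta$ apart.

\section{Phase I: Greedy Notching}\label{sec:I}

Algorithm I maintains a set $\Cc$ of centres of the pulses found so far. It spends $k-2$ zeros per centre on a filter $q$, and one more on each side of a bilinear form $H$. The filter is nonnegative up to a single slowly varying factor, so it cannot make a remaining pulse cancel itself. The constants $\omega_0,A_1,A_2$ depend only on $\eps$ and are fixed in Section \ref{sec:pI}.

\begin{center}
\fbox{\begin{minipage}{.92\textwidth}
\textbf{Algorithm I (greedy notching)}

\medskip
\textbf{Input:} the data $\widehat y$ and the parameters in \eqref{eq:standing}.

\textbf{Output:} a set $\Cc\subset\I$ of centres.
\begin{enumerate}
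\item Set $\Cc=\emptyset$. If $\omega>\omega_0$, return $\Cc$.
\item Repeat:
\begin{enumerate}
\item Let $p_1,\dots,p_m$ be an orthonormal basis of $\V=\{p\in\T_d:\ p=0\text{ on }\Cc\}$.
\item Put $R=\sum_i|p_i|^2$. Write $R=|Q|^2$ with $Q\in\T_d$ (Fej\'er--Riesz), and set
\[
q=R^{\lfloor k/2\rfloor-1}\,Q^{\,k-2\lfloor k/2\rfloor}\in\T_{(k-2)d}.
\]
\item Form $H(p,r)=Y(qpr)$ on $\V\times\V$. If $\|H\|\le A_2^k\nu$, return $\Cc$.
\item With $\lambda=\omega\|H\|+A_1^k\nu$, let
\[
\Lambda(t)=\min\big\{\|H(p,\cdot)\|^2+\lambda^2\|p\|^2:\ p\in\V,\ p(t)=1\big\}.
\]
\item Add to $\Cc$ a maximizer of $\Lambda$ on $\{t:\dist(t,\Cc)\ge\Delta/2\}$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

Here $\|H\|$ and $\|H(p,\cdot)\|$ are operator norms. If $H$ is written as a matrix and $v(t)=(p_i(t))_i$, then $1/\Lambda(t)=v(t)^T(H^*H+\lambda^2I)^{-1}\overline{v(t)}$, which is a trigonometric polynomial.

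\begin{prop}\label{prop:I}\textbf{\emph{[Performance of Algorithm I]}}
Under \eqref{eq:standing}, Algorithm I stops after at most $1/\Delta+1$ passes. It returns $\Cc=\{\rho_j:j\in\J\}$ for some set $\J$ of pulses. With $e_j=|\rho_j-\tau_j|/\Delta$,
\[
e_j\le\eps/20\quad\text{and}\quad|\alpha_j|(\omega+e_j)^k\le C^k\nu\quad(j\in\J),\qquad\qquad|\alpha_j|\le C^k\nu\quad(j\notin\J).
\]
\end{prop}

Brighter pulses are thus located more precisely, and no centre has to be revised later.

\section{Phase II: Refinement}\label{sec:II}

Phase II applies two kernels at each centre. They agree there to order $k$ with a constant and with a linear function, and they vanish to order $k$ at the other centres. They therefore measure the mass and the first moment of one pulse.

\begin{center}
\fbox{\begin{minipage}{.92\textwidth}
\textbf{Algorithm II (refinement)}

\medskip
\textbf{Input:} the input and output of Algorithm I.

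\textbf{Output:} a pair $(\widehat\tau,\widehat\alpha)$ for each $\rho\in\Cc$, computed as follows.
\begin{enumerate}
\item Let $B\in\T_{d_0}$ have least norm subject to $B(\rho)=1$ and $B=0$ on $\Cc\setminus\{\rho\}$.
\item Put $z(s)=\sin(2\pi d_1s)/(2\pi d_1\Delta)$, $h_0(s)=1$ and $h_1(s)=s/\Delta$. For $i=0,1$, expand $h_i(s)/B(\rho+s)^k$ near $s=0$ in powers of $z$, and let $T_i(z)$ be the sum of the terms of degree less than $k$.
\item Put $P_i(\rho+s)=B(\rho+s)^k\,T_i(z(s))$, so that $P_i\in\T_f$.
\item Set $\widehat\alpha=Y(P_0)$ and $\widehat\tau=\rho+\Delta\widehat\theta$, where $\widehat\theta$ is $\operatorname{Re}(Y(P_1)/Y(P_0))$ clipped to $[-\eps/20,\eps/20]$. Take $\widehat\theta=0$ if $Y(P_0)=0$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm:II}\textbf{\emph{[Performance of Algorithm II]}}
Assume \eqref{eq:standing}. For every pulse train $x$ of $k$-width at most $w$, Algorithms I and II resolve $x$ to accuracy
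\[
C^k\big(\eta+D\,(w/\Delta)^k\big),
\]
where $C$ depends only on $\eps$.
\end{thm}

\begin{rem}\textbf{[Exact impulses]}
For $w=0$ we may take $k=2$. The accuracy is then $C\eta$ at separation $(1+\eps)/f$, for any dynamic range. This is the threshold of \cite{Moitra}.
\end{rem}

\begin{rem}\textbf{[Computational complexity]}
A pass of Algorithm I uses $O(f\log f+\Delta^{-3})$ operations for filtering and linear algebra. It also solves root-finding problems of degree $O(1/\Delta)$, in steps 2(b) and 2(e), which we regard as exact. The method is thus polynomial, but it is slower than that of \cite{EW}.
\end{rem}

\section{The Resolution Limit}\label{sec:limit}

The exponent in Theorem \ref{thm:II} cannot be raised before $2f\Delta$ reaches the next integer.

\begin{thm}\label{thm:lower}\textbf{\emph{[Lower bound]}}
Let $k\ge1$ be an integer, $0<w\le\Delta\le\eps/100$ and $2f\Delta\le(1-\eps)(k+1)$. There are two pulse trains of width at most $w$, with positive amplitudes and the same Fourier coefficients for $|l|\le f$, such that one has an impulse at $0$ of amplitude
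\[
\frac D3\Big(\frac{\eps^2w}{1000\,\Delta}\Big)^k
\]
and the other has no pulse positioned at distance less than $\Delta$ from $0$. All their other amplitudes lie in $[D/3,D]$. Consequently no estimator attains an accuracy smaller than the displayed number, even if $\eta=0$.
\end{thm}

Given a class of profiles, let $\Delta^*$ be the infimum of the separations at which some estimator resolves to accuracy $1/10$ every noise-free train with $1\le|\alpha_j|\le D$.

\begin{cor}\label{cor:limits}\textbf{\emph{[Critical separation]}}
\begin{enumerate}
\item[(a)] Fix $b,r>0$ with $r/b\notin\mathbb Z$. For width $f^{-1-b}$ and $D=f^r$, we have $2f\Delta^*\to\max(2,\lceil r/b\rceil)$ as $f\to\infty$.
\item[(b)] Fix $a>1$. For the profiles with $\int\exp(|fs|^a)\,\varphi(ds)\le2$,
\[
2f\Delta^*=\Big(\frac a{a-1}+o(1)\Big)\frac{\log D}{\log\log D}
\]
as $D\to\infty$, uniformly in $f\ge\log D$. For width $1/f$ the same holds with $a/(a-1)$ replaced by $1$.
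\end{enumerate}
\end{cor}

When $w$ is a fixed fraction of $\Delta$, the constant $C$ in Theorem \ref{thm:II} affects the exponential rate. A second greedy algorithm attains the exact rate. It keeps the peak picking of \cite{EW}, and replaces the erasure of a neighbourhood by an optimal band-stop filter.

\begin{thm}\label{thm:wide}\textbf{\emph{[Wide pulses]}}
Fix $0<\omega<1/4$ and $\zeta>0$. Put $w=\omega\Delta$ and $\kappa=2f\Delta$. If $\kappa$ is large enough and $\Delta$ is small enough, in terms of $\omega$ and $\zeta$ only, then the following hold for trains of width at most $w$.
\begin{enumerate}
\item[(a)] The greedy algorithm of Section \ref{sec:pwide} resolves every train to accuracy
\[
e^{\zeta\kappa}\big(\eta+D\tan^\kappa(\pi\omega/2)\big).
\]
\item[(b)] No estimator resolves every train to accuracy $e^{-\zeta\kappa}D\tan^\kappa(\pi\omega/2)$, even if $\eta=0$ and the amplitudes are positive.
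\end{enumerate}
\end{thm}

The range of $\omega$ cannot be enlarged. At $\omega=1/4$, a comb of equal impulses with spacing $\Delta/2$ can be grouped into pulses in two different ways.

\begin{rem}\label{rem:fixed}\textbf{[Fixed kernels]}
Let $p\in\T_f$ satisfy $|p|\le1$ at distance $\Delta$ or more from $0$. Its even part is a polynomial in $\cos2\pi t$, so Chebyshev's inequality gives $|p(0)|\le\exp(2f\tan\pi\Delta)$, as in \cite{Dolph}. Hence a sidelobe of an impulse of amplitude $D$ exceeds the peak of a unit impulse unless $2f\tan\pi\Delta\ge\log D$. The factor $\log\log D$ in Corollary \ref{cor:limits} is what adaptivity gains.
\end{rem}

\begin{rem}\label{rem:signed}\textbf{[Signed profiles]}
Some condition against cancellation within a pulse is necessary. If pulses may be arbitrary signed measures of total variation at most $D$, a bound like that of Theorem \ref{thm:lower} holds at twice the separation. To see this, apply Lemma \ref{lem:hide} below with $\Delta/2$ in place of $\Delta$, and split $\sigma$ into its even and odd clusters. The signals $\delta_0-\sigma_{\rm even}$ and $\sigma_{\rm odd}$ are $\Delta$-separated and have the same data.
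\end{rem}

\section{Prior Art}\label{sec:prior}

For exact impulses, convex relaxation succeeds at separation $2/f$ \cite{CFG}, later improved to $1.26/f$ \cite{FG}. Moitra \cite{Moitra} located the threshold $1/f$ for stable recovery. Among nonconvex methods, Sliding-OMP \cite{Han} removes the logarithm of \cite{EW} at separation $C/f$, and Gradient-MUSIC \cite{FLL} attains minimax noise rates at a comparable separation. Such results apply to pulses by treating the width as noise. That noise has size $D(fw)^2$, which at best reproduces the step $k=2$ of our staircase, however large the separation is.

Clusters with a bounded number of impulses are studied in \cite{BGY,LL}. There the aim is to resolve the impulses inside a cluster, and the bounds depend on their number. Closer to our setting, Liu and Zhang \cite{LZ} decouple clusters by multipole expansions, and Fei and Zhang \cite{FZ} suppress neighbouring clusters with annihilating filters. With time and frequency exchanged, our signals are multiband signals \cite{DW,CCSW} whose bands are unknown. To our knowledge, neither the thresholds $k/(2f)$ for $k\ge3$ nor the rates in Corollary \ref{cor:limits} and Theorem \ref{thm:wide} have appeared before.

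Several of our tools are borrowed. The function $\Lambda$ is a Capon spectrum \cite{Capon} with diagonal loading, and its analysis resembles that of MUSIC in \cite{LF}. Projecting out the sources already found is the idea of RAP-MUSIC \cite{ML}. Counting zeros against bandwidth is in the spirit of Landau's density theorems \cite{Landau}. The proof of Theorem \ref{thm:wide} uses two standard devices of weighted approximation \cite{ST}: discretizing a logarithmic potential, and Hermite's contour formula.

\section{Theory}\label{sec:theory}

\subsection{Proof of Proposition \ref{prop:I} (Phase I)}\label{sec:pI}

Suppose that a pass starts with $\Cc=\{\rho_j:j\in\J\}$ and $e_j\le\eps/20$. Then $S=\Cc\cup\{\tau_j:j\notin\J\}$ is well spaced. With empty maxima equal to zero, put
\[
\gamma=\max_{j\in\J}|\alpha_j|(\omega+e_j)^k,\qquad a_j=\alpha_j\int q(\tau_j+s)\,\varphi_j(ds),\qquad u=\max_{j\notin\J}|a_j|.
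\]
Split $H=H_0+H_1$, where $H_0(p,r)=\sum_{j\notin\J}a_j\,p(\tau_j)r(\tau_j)$.

\begin{lem}\label{lem:H}
There is $C_1\ge2$ such that, if $\omega\le1/C_1$, then $|\alpha_j|\le C_1^k|a_j|$ for $j\notin\J$, and
\[
u/C_1\le\|H_0\|\le C_1u,\qquad\|H_1\|\le C_1\omega u+C_1^k(\eta+\gamma).
\]
\end{lem}

\begin{proof}
We have $R(t)=\max\{|p(t)|^2:p\in\V,\ \|p\|\le1\}\le1$. So $|Q|\le1$, $Q$ vanishes on $\Cc$, and $|Q'|\le2\pi d\le5/\Delta$ by Bernstein's inequality. Also $|q|=|Q|^{k-2}$. Write $v=|s|/\Delta$, and let $M(p,a)$ be as in Lemma \ref{lem:slopes}.

Let $j\notin\J$. Lemma \ref{lem:interp}(a) gives $B_j\in\V$ with $\|B_j\|\le C$ that equals $1$ at $\tau_j$ and $0$ on the rest of $S$. Hence $|Q(\tau_j)|\ge2c_0$ for some $c_0=c_0(\eps)\le1/2$. Moreover $H_0(B_j,B_j)=a_j$, which gives the lower bound on $\|H_0\|$. The upper bound follows from Lemma \ref{lem:slopes}.

Assume $\omega\le c_0^2/100$, and call $\{v\le4\omega/c_0\}$ the core. On the core, $|Q(\tau_j+s)-Q(\tau_j)|\le c_0/5$. So there $|q|\ge c_0^{k-2}$, and $\operatorname{Re}q\ge0.99|q|$ after multiplying $q$ by a unimodular constant. By Markov's inequality, the mass of $\varphi_j$ off the core is at most $(c_0/4)^k\le c_0^{k-2}/16$. Let $I_j$ be the integral of $|q(\tau_j+s)|$ over the core with respect to $\varphi_j$. Then
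\[
I_j\ge\tfrac{15}{16}c_0^{k-2},\qquad\Big|\int q(\tau_j+s)\,\varphi_j(ds)\Big|\ge I_j/2,
\]
which proves the first claim. Off the core, the moment bound gives $\int(v+v^2)\,d\varphi_j\le2\omega(c_0/4)^{k-2}\le3\omega I_j$. On the core, $v+v^2\le8\omega/c_0$. Therefore
\[
|\alpha_j|\int(v+v^2)\,|q(\tau_j+s)|\,\varphi_j(ds)\le C\omega|a_j|.
\]
Since $|(pr)(\tau_j+s)-(pr)(\tau_j)|\le2(v+v^2)M(p,\tau_j)M(r,\tau_j)$, pulse $j$ contributes at most $C\omega u\,M(p,\tau_j)M(r,\tau_j)$ to $|H_1(p,r)|$.

Now let $j\in\J$. Since $Q,p,r$ all vanish at $\rho_j$,
\[
|(qpr)(\tau_j+s)|\le5^{k-2}(e_j+v)^kM(p,\rho_j)M(r,\rho_j).
\]
By Minkowski's inequality, pulse $j$ contributes at most $5^k\gamma\,M(p,\rho_j)M(r,\rho_j)$. We sum over $j$ by Cauchy--Schwarz and Lemma \ref{lem:slopes}. The same lemma bounds the contribution of the noise by $C\eta\|p\|\|r\|$.
\end{proof}

Write $\nu_1=A_1^k\nu$ and $\Theta=A_2^k\nu$. We prove by induction over the passes that
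\begin{equation}\label{eq:inv}
e_j\le\eps/20\quad(j\in\J),\qquad\gamma\le A_0^k\nu.
\end{equation}
A constant $C_2\ge1$ will appear below that depends only on $C_1$ and Lemma \ref{lem:interp}. In terms of it, set
\[
A_0=8C_2,\qquad A_1=2C_1A_0,\qquad\omega_0=\min\Big\{\frac1{4C_1^2},\frac\eps{40C_2}\Big\},
\]
and take $A_2$ so large that, for all $k\ge2$,
\begin{equation}\label{eq:A2}
4C_1(A_1/A_2)^k\le\min\big\{\eps/(40C_2),\ (C_1A_1)^{-k}\big\}.
\end{equation}
In particular $\Theta\ge16C_1^2\nu_1$. If $\omega>\omega_0$, then every $|\alpha_j|\le\omega_0^{-k}\nu$ and there is nothing to prove. Otherwise \eqref{eq:inv} and Lemma \ref{lem:H} give $\|H_1\|\le C_1\omega u+\nu_1$, and hence
\[
\frac{3u}{4C_1}-\nu_1\le\|H\|\le2C_1u+\nu_1.
\]
If the algorithm stops, then $u\le4C_1\Theta$, so $|\alpha_j|\le C^k\nu$ for all $j\notin\J$.

If it does not stop, then $u\ge\Theta/(4C_1)\ge4C_1\nu_1$, and so $u/(2C_1)\le\|H\|\le3C_1u$. It follows that
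\[
\|H_1\|\le2C_1^2\lambda,\qquad\lambda\le3C_1(\omega u+\nu_1).
\]
We first show that $\Lambda$ has a high peak. Choose $j^*\notin\J$ with $|a_{j^*}|=u$. Every $p\in\V$ with $p(\tau_{j^*})=1$ satisfies
\[
u=|H_0(p,B_{j^*})|\le C\big(\|H(p,\cdot)\|+\|H_1\|\|p\|\big).
\]
So $\Lambda(\tau_{j^*})\ge u^2/C$. The point $\tau_{j^*}$ is admissible in step 2(e), so the maximizer $t^*$ also has $\Lambda(t^*)\ge u^2/C$.

Next, $\Lambda$ is small away from $S$. For $t\notin S$, the polynomial $p$ of Lemma \ref{lem:interp}(b) lies in $\V$ and has $H_0(p,\cdot)=0$. Hence $\Lambda(t)\le C\lambda^2/\min\{1,\dist(t,S)/\Delta\}^2$. Comparing the two bounds gives
\[
\min\{1,\dist(t^*,S)/\Delta\}\le C_2(\omega+\nu_1/u)\le\eps/20,
\]
where the last step uses $\nu_1/u\le4C_1(A_1/A_2)^k$ and \eqref{eq:A2}. As $t^*$ is far from $\Cc$, it is close to $\tau_j$ for some $j\notin\J$. We put $\rho_j=t^*$, so that $e_j\le C_2(\omega+\nu_1/u)\le\eps/20$. Finally, $|\alpha_j|\le C_1^ku$, $\nu_1\le u$ and $k\ge2$ give
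\[
|\alpha_j|(\omega+e_j)^k\le(4C_2)^k\Big(D\omega^k+C_1^k\nu_1\cdot\frac{\nu_1}u\Big)\le2(4C_2)^k\nu\le A_0^k\nu,
\]
again by \eqref{eq:A2}. Thus \eqref{eq:inv} persists. Every pass except the last finds a new pulse, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:II} (Phase II)}

We may assume $\Cc\ne\emptyset$, so that $\omega\le1$. Fix $\rho=\rho_j\in\Cc$. By Lemma \ref{lem:interp}(a), $\|B\|\le C$, and so $|B'(\rho+s)|\le C/\Delta$ for complex $|s|\le\Delta$. Choose $r_0=r_0(\eps)\le1/4$ such that $|B(\rho+s)|\ge1/2$ for $|s|\le2r_0\Delta$.

The inverse function $s(z)=\arcsin(2\pi d_1\Delta z)/(2\pi d_1)$ is analytic for $|z|\le r_0$, with $|s(z)|\le2\Delta|z|$. On this disc, $h_i/B^k$ is bounded by $2^k$. We also have $|z(s)|\le\min\{C,|s|/\Delta\}$ for real $s$. Cauchy's estimates now give, for all real $s$,
\begin{equation}\label{eq:herm}
|T_i(z(s))|\le C^k,\qquad|P_i(\rho+s)-h_i(s)|\le(C|s|/\Delta)^k.
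\end{equation}
For $|s|\le r_0\Delta/2$ the second bound is the Taylor remainder. For larger $|s|$ it follows from $|P_i|\le C^k$.

Put $\theta=(\tau_j-\rho)/\Delta$. Since $\varphi_j$ has mass one and mean zero, \eqref{eq:herm} shows that pulse $j$ contributes $\alpha_j$ to $Y(P_0)$ and $\alpha_j\theta$ to $Y(P_1)$, with errors at most $C^k|\alpha_j|(\omega+e_j)^k$. For the remaining terms we use $|P_i|\le C^k|B|^k$ and $|B|\le C$:
\begin{itemize}
\item another pulse $l\in\J$ contributes at most $C^kM(B,\rho_l)^2\,|\alpha_l|(\omega+e_l)^k$;
\item a pulse $l\notin\J$ contributes at most $C^kM(B,\tau_l)^2\,|\alpha_l|(1+\omega)^2$;
\item the noise contributes at most $C^k\int|B|^2\,d|n|$.
\end{itemize}
By Proposition \ref{prop:I} and Lemma \ref{lem:slopes}, there is $E=C^k\nu$ with
\begin{equation}\label{eq:moments}
|Y(P_0)-\alpha_j|\le E,\qquad|Y(P_1)-\alpha_j\theta|\le E.
\end{equation}
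If $|\alpha_j|\ge2E$, then $|Y(P_1)/Y(P_0)-\theta|\le4E/|\alpha_j|$, and clipping does not increase the error. In every case $|\widehat\theta-\theta|\le\eps/10$. So the output resolves $x$ to accuracy $C^k\nu$. \qed

\subsection{Proof of Theorem \ref{thm:lower} (Lower Bound)}

\begin{lem}\label{lem:hide}
Under the hypotheses of Theorem \ref{thm:lower}, put $w'=\eps w/8$ and $A=(1000\Delta/(\eps^2w))^k$. There are an even integer $K$ with $1/K\ge\Delta+w'$ and a real measure $\sigma$ on the clusters $[j/K,\,j/K+w']$, $1\le j<K$, such that each cluster carries total variation at most $A$ and $\int p\,d\sigma=p(0)$ for all $p\in\T_f$.
\end{lem}

\begin{proof}
Let $K$ be the largest even integer not exceeding $1/((1+\eps/8)\Delta)$, so that $K-1\ge(1-\eps/4)/\Delta$. Let $J=\lceil\eps/(2\Delta)\rceil$. With $z=e^{2\pi\ii t}$ and $z_i=e^{2\pi\ii\,iw'/k}$ for $0\le i\le k$, define
\[
\Omega(z)=\prod_{i=0}^k\frac{z^K-z_i^K}{z-z_i},\qquad G(z)=\Big(\frac{1+z+\dots+z^{J-1}}J\Big)^k.
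\]
The roots of $\Omega$ are simple and lie at $t=j/K+iw'/k$ with $1\le j<K$. For $p\in\T_f$, the polynomial $z^fpG$ has degree at most $2f+k(J-1)<(k+1)(K-1)=\deg\Omega$. Lagrange interpolation gives
\[
p(0)=\sum_{\Omega(z)=0}\frac{z^fG(z)\,\Omega(1)}{(1-z)\,\Omega'(z)}\;p(t).
\]
Consider a root with $z^K=z_i^K$, and let $|t|\ge w'$ be its distance from $0$. Then
\[
|\Omega(1)|\le K^{k+1},\qquad|1-z|\ge4|t|,\qquad|G(z)|\le(2J|t|)^{-k},\qquad|z-z_{i'}|\le13|t|.
\]
Since $Kw'\le1/2$, we also have
\[
\prod_{i'\ne i}|z_i^K-z_{i'}^K|\ge(4Kw'/k)^k\,i!\,(k-i)!\ge(2Kw'/e)^k,
\]
and hence $|\Omega'(z)|\ge K(2Kw'/e)^k(13|t|)^{-k-1}$. So the coefficient of $p(t)$ has modulus at most $\frac{13}4(9/(Jw'))^k$. Now $Jw'\ge\eps^2w/(16\Delta)$, and a cluster has $k+1\le2^k$ points, so each cluster carries at most $A$. Because $\T_f$ is spanned by real functions, we may replace the coefficients by their real parts.
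\end{proof}

For a parameter $\beta\ge1$, put
\begin{equation}\label{eq:pair}
x=\beta A\sum_{j=1}^{K-1}\delta_{j/K}+|\sigma|+\sigma,\qquad x'=\beta A\sum_{j=1}^{K-1}\delta_{j/K}+|\sigma|+\delta_0.
\end{equation}
Both measures are nonnegative, and they have the same data. In each of them, every cluster is a pulse of width at most $w$ with amplitude in $[\beta A,(\beta+2)A]$. The centroids of the clusters, together with $0$, are $\Delta$-separated. Take $\beta=1$ and multiply by $D/(3A)$. A list that resolves $x'$ to an accuracy below $D/(3A)$ has an entry within $\Delta/10$ of $0$, and this entry cannot be matched in $x$. \qed

\subsection{Proof of Corollary \ref{cor:limits}}

Fix a small $\eps$, which tends to zero at the end.

(a) Take $k=\max(2,\lceil r/b\rceil)$ and $\Delta=(1+\eps)k/(2f)$. Then $D\omega^k=O(f^{r-bk})\to0$, and Theorem \ref{thm:II} gives the upper bound. If $r/b>1$, apply \eqref{eq:pair} with $\beta=1$, $k=\lceil r/b\rceil-1$ and $\Delta=(1-\eps)(k+1)/(2f)$. The amplitudes lie between $1$ and $3A=O(f^{bk})=o(D)$, which gives the lower bound. If $r/b<1$, note that the comb of $f+1$ equally spaced unit impulses has the same data as all its translates. So $\Delta^*\ge1/(f+1)$.

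(b) Put $a'=a/(a-1)$ and $k_0=a'\log D/\log\log D$. For width $1/f$, read $1/a=0$ and $a'=1$.

For the upper bound take $k=\lceil(1+\eps)k_0\rceil$ and $\Delta=(1+\eps)k/(2f)$, which tends to zero. Since $|fs|^k\le k^{k/a}\exp(|fs|^a)$, the $k$-width is at most $2k^{1/a}/f$. The accuracy in Theorem \ref{thm:II} is then at most $D(4C)^kk^{-k/a'}=D^{-\eps+o(1)}$.

For the lower bound take $k=\lfloor(1-\eps)k_0\rfloor$, $\Delta=(1-\eps)k/(2f)$, $w=k^{1/a}/f$ and $\beta=8e^k$ in \eqref{eq:pair}. A cluster has all but a fraction $2/\beta$ of its mass at $j/K$. For finite $a$ its profile therefore satisfies
\[
\int\exp(|fs|^a)\,d\varphi\le\exp\big((2fw/\beta)^a\big)+2e^k/\beta\le2
\]
when $k$ is large. The amplitudes lie between $1$ and $(\beta+2)A=D^{1-\eps+o(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:wide} (Wide Pulses)}\label{sec:pwide}

\paragraph{Setup for (a).}
For $0<\delta\le(1-4\omega)/20$, put
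\begin{equation}\label{eq:wideparams}
\begin{gathered}
\Delta_1=(1-2\delta)\Delta,\qquad w_1=w+\delta\Delta,\qquad N_1=\lfloor(1-4\delta)f/2\rfloor,\\
L=4N_1\Delta_1\log\cot\frac{\pi w_1}{2\Delta_1}.
\end{gathered}
\end{equation}
Fix $\delta$ so small that $L\ge\kappa(\log\cot(\pi\omega/2)-\zeta/4)$ for large $\kappa$. In this subsection $\nu=\eta+De^{-L}$. Let
\[
G(s)=\Big(\frac{\sin(\pi s/\Delta)}{\pi s/\Delta}\Big)^{2\lfloor\delta\kappa\rfloor}.
\]
For some $\gamma=\gamma(\delta)>0$ and large $\kappa$, we have $0\le G(s)\le e^{-\gamma\kappa}(\Delta/s)^2$ for $|s|\ge\delta\Delta$. Fix $\xi=\min\{\gamma,\zeta,\delta\}/20$. Constants now depend on $\omega$ and $\zeta$, and we take $\kappa$ so large that constants and powers of $\kappa$ are below $e^{\xi\kappa}$.

Extend $x$ and $n$ periodically to $\R$. If $P$ is integrable on $\R$ and entire of exponential type at most $2\pi f$, its periodization lies in $\T_f$. So $Y(P)=\int_\R P\,d(x+n)$ is available from the data.

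The algorithm maintains a set $\Cc$ of centres, each within $\delta\Delta$ of the position of a different pulse. The \emph{cells} are the open intervals of length $\Delta_1$ around the centres. A found pulse is supported within $w_1$ of its centre, and the other pulses are supported outside the cells. Let $q$ be the filter of Lemma \ref{lem:eraser} for $\Cc$, and let $u$ be the largest $|\alpha_j|$ among the pulses not yet found.

\paragraph{Detection.}
Compute $Z(t)=Y(q\,G(\cdot-t))$. The found pulses and the noise contribute at most $e^{2\xi\kappa}\nu$. The other pulses whose supports are at least $\delta\Delta$ from $t$ contribute at most $e^{-10\xi\kappa}u$ in total, and at most one support is closer.

A pulse of amplitude $u$ has at least $1/\kappa$ of its profile in some interval of length $\Delta/\kappa$. We have $G\ge1/2$ on $[-\Delta/\kappa,\Delta/\kappa]$, $q\ge e^{-\xi\kappa}$ outside the cells, and $q,G\ge0$ everywhere. Therefore
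\[
e^{-2\xi\kappa}u-e^{2\xi\kappa}\nu\le\max_t|Z(t)|\le e^{2\xi\kappa}(u+\nu).
\]
The search stops if $\max|Z|\le e^{12\xi\kappa}\nu$, in which case $u\le e^{15\xi\kappa}\nu$. Otherwise $u\ge e^{9\xi\kappa}\nu$ and $\max|Z|\ge e^{-3\xi\kappa}u$. A maximizer $t^*$ is then within $\delta\Delta$ of the support of a new pulse $j$, and $|\alpha_j|\ge e^{-5\xi\kappa}u$.

\paragraph{Measurement.}
Suppose that $t_-<t_+$ lie outside the cells, that $t_+-t_-\le\Delta$, and that both points are at least $2\delta\Delta$ from every support. Suppose also that they enclose exactly one pulse. Let $t_\pm'$ be the nearby points given by Lemma \ref{lem:eraser}(c), and let $\Gamma_\pm$ be the upward vertical lines through them. Put $F_\pm=q\,G(\cdot-t'_\pm)$. For $h(z)=1$ or $h(z)=(z-t_-)/\Delta$, define
\[
P(t)=h(t)\,\mathbf 1\{t_-'<\operatorname{Re}t<t_+'\}+I_-(t)-I_+(t),\qquad I_\pm(t)=\frac{F_\pm(t)}{2\pi\ii}\int_{\Gamma_\pm}\frac{h(z)\,dz}{F_\pm(z)(z-t)}.
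\]
On vertical lines through its centre, $G$ is at least $1$ and grows exponentially. Hence $\int_{\Gamma_\pm}|h/F_\pm|\,|dz|\le Ce^{\xi\kappa}\Delta$, and
\begin{equation}\label{eq:contour}
|I_\pm(t)|\le Ce^{\xi\kappa}\,|F_\pm(t)|\,\Delta/\dist(t,\Gamma_\pm).
\end{equation}
The jumps of the three terms across $\Gamma_\pm$ cancel, so $P$ is entire. By \eqref{eq:contour} and the sub-mean value inequality for $\log|P|$, it has type at most $2\pi f$. It is also integrable on $\R$.

At real points at least $1/(4\pi f)$ from $t_\pm'$, \eqref{eq:contour} gives $|P|\le C\kappa e^{2\xi\kappa}$. Bernstein's inequality extends this bound to all of $\R$, with a factor two. Together with the decay of $G$, this controls the noise. On the supports of the pulses we use \eqref{eq:contour} and Lemma \ref{lem:eraser}(a). It follows that $Y(P)$ equals the integral of $h$ against the enclosed pulse, up to an error of at most
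\begin{equation}\label{eq:meas}
e^{3\xi\kappa}\nu+e^{-10\xi\kappa}u.
\end{equation}

\paragraph{Conclusion of (a).}
For the new pulse $j$, let $[t_-,t_+]$ be the largest interval in $[t^*-\Delta/2,\,t^*+\Delta/2]$ that contains $t^*$ and meets no cell. We have $|t^*-\tau_j|\le w_1$, and every cell is at least $\Delta/2$ from $\tau_j$. So the points $t_\pm$ enclose pulse $j$ alone and are at least $\Delta/2-2w-\delta\Delta\ge2\delta\Delta$ from every support. The error \eqref{eq:meas} is at most $2e^{-\xi\kappa}|\alpha_j|$. The ratio of the two measurements therefore gives $\tau_j$ to within $\delta\Delta$. We add this estimate to $\Cc$ and repeat the detection step.

After the search stops, measure each found pulse again with $t_\pm$ the endpoints of its cell. Now \eqref{eq:meas} is at most $e^{6\xi\kappa}\nu$. As after \eqref{eq:moments}, we estimate the position by the ratio, clipped to within $\delta\Delta$ of the centre. The resulting list has accuracy $e^{15\xi\kappa}\nu$. Since $15\xi\le3\zeta/4$, this proves (a).

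\paragraph{Proof of (b).}
Let $K$ be the largest even integer not exceeding $1/\Delta$, and $N$ the smallest even integer with $N\ge2f/K$. Put $r=\tan(\pi Kw/2)$ and $s_0=\sin(\pi Kw)=2r/(1+r^2)$. Let $\mu$ be the image of the measure
\[
\frac{\cos N\vartheta}{\sqrt{1-s_0^2\cos^2\vartheta}}\;\frac{d\vartheta}\pi,\qquad0\le\vartheta\le\pi,
\]
under the map $t=\arcsin(s_0\cos\vartheta)/(\pi K)$. It is even and supported in $[-w,w]$, and its total variation is at most $\sqrt2$.

For odd $m$ with $0<m<N$, the function $\cos(m\pi Kt)$ is $\cos(\pi Kt)$ times a polynomial of degree $m-1$ in $\sin(\pi Kt)$. So $\mu$ annihilates it. The Fourier coefficients of $\sum_{j=0}^{K-1}(-1)^j\mu(\cdot-j/K)$ can be nonzero only at odd multiples of $K/2$. Hence they all vanish for $|l|\le f$.

On the other hand,
\[
(1-s_0^2\cos^2\vartheta)^{-1/2}=(1+r^2)\,(1-r^2e^{2\ii\vartheta})^{-1/2}(1-r^2e^{-2\ii\vartheta})^{-1/2}.
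\]
Both binomial series have positive coefficients, so $\mu(\R)\ge\binom N{N/2}2^{-N}r^N\ge r^N/(N+1)$. The two trains
\[
x_\pm=\frac D3\sum_{j=0}^{K-1}\big(|\mu|\pm(-1)^j\mu\big)(\cdot-j/K)
\]
have positive amplitudes at most $D$, the positions $j/K$, and the same data. Their amplitudes at $0$ differ by $\frac23D\mu(\R)$, so no list resolves both to an accuracy below $\frac13D\mu(\R)$. Finally, $r\to\tan(\pi\omega/2)$ and $N/\kappa\to1$ as $\Delta\to0$ and $\kappa\to\infty$. \qed

\appendix

\section{Toolbox}\label{sec:toolbox}

We quote one inequality \cite{Moitra}. If $S\subset\I$ is $\Delta'$-separated and $l$ runs over $m$ consecutive integers, then for all complex $b_s$,
\begin{equation}\label{eq:sieve}
\sum_l\Big|\sum_{s\in S}b_se^{2\pi\ii ls}\Big|^2\ge\Big(m-1-\frac1{\Delta'}\Big)\sum_{s\in S}|b_s|^2.
\end{equation}
The first two lemmas assume \eqref{eq:standing}.

\begin{lem}\label{lem:interp}
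Let $S$ be well spaced.
\begin{enumerate}
\item[(a)] For each $s\in S$ there is $B\in\T_{d_0}$ with $B(s)=1$, $B=0$ on $S\setminus\{s\}$, and $\|B\|\le C$.
\item[(b)] For each $t\notin S$ there is $p\in\T_d$ with $p(t)=1$, $p=0$ on $S$, and $\|p\|\le C/\min\{1,\dist(t,S)/\Delta\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $\Delta'=(1-\eps/10)\Delta$ and $m=2d_0+1$. Then $2d_0\ge(1+3\eps/4)/\Delta-2$ and $1/\Delta'\le(1+\eps/8)/\Delta$, so the constant in \eqref{eq:sieve} is at least $\eps/(2\Delta)$. By duality, the least-norm interpolant satisfies $\int|B|^2\le2\Delta/\eps$. This proves (a).

For (b), let $S_0$ consist of the points of $S$ at distance less than $\Delta'$ from $t$. There are at most two. Apply (a) to $(S\setminus S_0)\cup\{t\}$ at the point $t$, and multiply the result by
\[
\prod_{s\in S_0}\frac{\sin2\pi d_1(\cdot-s)}{\sin2\pi d_1(t-s)}.
\]
Since $\eps/20\le d_1\Delta\le\eps/16$, each denominator has modulus at least $\eps|t-s|/(5\Delta)$. If $S_0$ has two points, one of them is at least $\Delta'/2$ from $t$. The bound follows.
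\end{proof}

\begin{lem}\label{lem:slopes}
For $p\in\T_d$ and $a\in\I$, let
\[
M(p,a)=|p(a)|+\sup_{s\in\R\setminus\{0\}}\frac{\Delta\,|p(a+s)-p(a)|}{|s|}.
\]
Then $\sum_{a\in S}M(p,a)^2\le C\|p\|^2$ for every well-spaced $S$. Moreover, $\int|p|^2\,d|n|\le C\eta\|p\|^2$.
\end{lem}

\begin{proof}
Divide $\I$ into arcs $J_i$ of a common length between $\Delta/2$ and $\Delta$, and let $m_i=\max_{J_i}(|p|+\Delta|p'|)$. On each arc,
\[
m_i^2\le\frac C\Delta\int_{J_i}\big(|p|^2+\Delta^2|p'|^2+\Delta^4|p''|^2\big).
\]
Since $d\Delta\le1$, Parseval's identity gives $\sum_im_i^2\le C\|p\|^2$. This proves the claim about the noise.

Let $a\in J_i$. We bound the difference quotient by the derivative if $|s|\le\Delta$, and by the triangle inequality otherwise. This gives $M(p,a)^2\le C\sum_{i'}m_{i'}^2/(1+|i-i'|)^2$, where $|i-i'|$ is the cyclic distance. Each arc contains at most two points of $S$, so summing over $a$ completes the proof.
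\end{proof}

The last lemma uses the parameters \eqref{eq:wideparams}. Its main point is that no arrangement of the cells is worse than the lattice.

\begin{lem}\label{lem:eraser}
Fix $\omega$, $\delta$ and $\xi>0$, and let $\kappa$ be large enough in terms of them. For every $\Delta_1$-separated set $\Cc\subset\I$ there is a positive $q\in\T_{(1-2\delta)f}$ with the following properties.
\begin{enumerate}
\item[(a)] $q\le e^{\xi\kappa}$ on $\R$, and $q\le e^{\xi\kappa-L}$ within $w_1$ of $\Cc$.
\item[(b)] $q\ge e^{-\xi\kappa}$ outside the cells.
\item[(c)] Every $t_0$ outside the cells is within $\delta\Delta$ of a point $t_0'$ such that $|q(t_0'+\ii y)|\ge e^{-\xi\kappa}$ for all $y\in\R$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The lattice.} Let $g(z)=\log|z+\sqrt{z^2-1}|=\frac1\pi\int_0^\pi\log|2(z-\cos\vartheta)|\,d\vartheta$ be the Green function of $[-1,1]$, and put
\[
\Psi(z)=2N_1\Delta_1\;g\Big(\frac{\sin(\pi z/\Delta_1)}{\sin(\pi w_1/\Delta_1)}\Big)-\frac L2.
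\]
On $\R$ this function is $\Delta_1$-periodic and nonpositive. It equals $-L/2$ on $[-w_1,w_1]$ and $0$ at $\pm\Delta_1/2$. In the upper half-plane, $\Psi(t+\ii y)-2\pi N_1y$ is bounded and harmonic. Furthermore $\Psi(t+\ii y)\ge\Psi(t)$, because $|\sin(t+\ii y)-a|$ increases with $y\ge0$ for every $a\in[-1,1]$.

\emph{A general arrangement.} Extend $\Cc$ periodically. Let $b(t)=\Psi(t-\rho)$ on the cell around $\rho\in\Cc$, and $b=0$ elsewhere. With $\Pi_y$ the Poisson kernel of the half-plane, put
\[
U(t+\ii y)=(\Pi_y*b)(t)+2\pi N_1y.
\]
We claim that $U(t+\ii y)\ge b(t)$. If $t$ lies in the cell around $\rho$, compare $\Cc$ with the lattice $\rho+\Delta_1\m Z$. The $j$-th cell on either side is at least as far from $t$ as it is in the lattice. Since $b\le0$ and $\Pi_y(s)$ decreases with $|s|$,
\[
U(t+\ii y)\ge\Psi(t-\rho+\ii y)\ge\Psi(t-\rho)=b(t).
\]
If $t$ lies in no cell, compare in the same way with the lattice that has a cell boundary at $t$. This gives $U(t+\ii y)\ge\Psi(\Delta_1/2+\ii y)\ge0=b(t)$. Convolving the claim with $\Pi_{y'}$ shows that $\partial_yU\ge0$ in the upper half-plane.

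\emph{Discretization.} Let $y_0=\beta\Delta$ for a small $\beta\le\delta$. Put $N_2=\lceil\delta f/2\rceil$ and $N=N_1+N_2$, so that $2N\le(1-2\delta)f$. The density
\[
\mu(s)=\tfrac1\pi\,\partial_yU(s+\ii y_0)+2N_2
\]
is at least $2N_2$ and has mass $2N$ on $\I$. Comparing Fourier coefficients gives
\[
\int_\I\log|2\sin\pi(t+\ii y_0-s)|\,\mu(s)\,ds=(\Pi_{2y_0}*b)(t)-\int_\I b+2\pi Ny_0.
\]
Cut $\I$ into $2N$ arcs of unit $\mu$-mass. Let $s_i$ be their centres of mass, and set
\[
r(z)=\exp\Big(\int_\I b\Big)\prod_{i=1}^{2N}2\sin\pi(z-s_i)\in\T_N.
\]
The arcs have length at most $1/(2N_2)$, which is below $y_0$ for large $\kappa$. The second derivative of $\log|\sin\pi(t+\ii y_0-s)|$ in $s$ is $O(1/(|t-s|^2+y_0^2))$. Expanding to second order on each arc and summing, we obtain
\[
\log|r(t+\ii y_0)|=(\Pi_{2y_0}*b)(t)+2\pi Ny_0+O\big(1/(N_2y_0)\big).
\]
Here $2\pi Ny_0\le\pi\beta\kappa$ and $N_2y_0\ge\delta\beta\kappa/4$. The functions $b/\kappa$ are bounded and equicontinuous in $t/\Delta$, uniformly in $\Cc$. Choosing $\beta$ small and then $\kappa$ large, we get
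\begin{equation}\label{eq:r}
\big|\log|r(t+\ii y_0)|-b(t)\big|\le\xi\kappa/10\quad(t\in\R),\qquad2\pi Ny_0\le\xi\kappa/10.
\end{equation}
Put $q(z)=r(z+\ii y_0)\,r(z-\ii y_0)$. On $\R$ it equals $|r(t+\ii y_0)|^2$, so (a) and (b) follow from \eqref{eq:r}.

For (c), note that $r$ has only real zeros, so $|r(t+\ii y)|$ increases with $|y|$. In particular $\log|r|\le\xi\kappa/10$ on $\R$. If $b(t_0)=0$, Poisson's formula and \eqref{eq:r} give
\[
(\Pi_{y_0}*\log|r|)(t_0)=\log|r(t_0+\ii y_0)|-2\pi Ny_0\ge-\xi\kappa/5.
\]
The kernel $\Pi_{y_0}$ gives mass $1/2$ to $[-y_0,y_0]$. So some $t_0'$ within $y_0$ of $t_0$ has $\log|r(t_0')|\ge-\xi\kappa/2$. Then $|q(t_0'+\ii y)|\ge|r(t_0')|^2\ge e^{-\xi\kappa}$ for all real $y$.
\end{proof}

\end{document}
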